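# The Subsidy Cost of Truthful Ridesharing with Private Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful pricing of shared rides tends to create a deficit, and Li, Nie, and Liu (2022) propose to cover it by auctioning road permits. This paper determines how much revenue such a scheme needs. We consider risk-neutral commuters with independent requests and linear schedule costs, cars that seat at most $k$ people, and all randomized mechanisms that are individually rational and truthful in dominant strategies. If the expected deficit may be $\sigma$ times the first-best welfare, the share of that welfare that can be guaranteed over all instances is exactly $\min\{1,\sigma/(k-1)\}$. The Vickrey–Clarke–Groves (VCG) policy with a random matching control attains this share. The worst instances have many time slots and only $k$ commuters, who have heavy-tailed values and prefer their fallback to driving alone. Two further results concern a single carpool as the number of slots grows. First, with independent normal values of common variance and widely dispersed schedules, VCG with a toll is asymptotically optimal at every subsidy level, among mechanisms that never serve a group of negative total value. Second, a mechanism that never runs a deficit almost never serves a commuter with a positive schedule cost, for all but a vanishing fraction of her preferred times.

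**Keywords:** ridesharing • bottleneck permits • VCG mechanism • budget balance • schedule displacement

## 1. Introduction

A ridesharing platform must learn what a ride is worth to its participants and when they wish to travel. Both are private, and truthful answers have to be paid for. The VCG policy leaves each occupant of a car a bonus as large as the surplus of the whole car. A carpool of $k$ people may therefore cost the platform $k-1$ dollars for each dollar of welfare it creates.

The auction-based permit allocation and sharing system (A-PASS) of Li, Nie, and Liu (2022) meets this expense by selling permits to pass a bottleneck. When the revenue falls short, it caps the number of shared rides, a device called the matching control. This raises two questions. Is the permit revenue really needed? And could another pricing policy buy more ridesharing with it?

Recent work on bilateral trade suggests that VCG is a poor use of the money. Half of the first-best gains can be had with no subsidy, even when types are multidimensional (Bergemann et al. 2026). For one-dimensional types, a subsidy of 10% raises the guarantee to about 73.5% (Bei et al. 2026). These results concern Bayesian incentives. A-PASS asks for more, namely that honesty be optimal whatever the other commuters report.

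We show that, under this requirement, the choice of a departure time changes the answer. When two commuters disagree about the time, one of them must be displaced, and the platform must pay to learn which one minds less. This ties each commuter's bonus to her partner's value, even on days when they do not disagree at all.

The results are as follows.

- **A rent inequality.** For a single carpool with many slots, on average over dispersed schedules, two commuters must gain from each other's values at least as much as they do under VCG. This holds for every truthful mechanism that leaves no rent to very low values (Proposition 1).
- **The exact value of a subsidy.** With cars of at most $k$ people, a subsidy of $\sigma$ times the first-best welfare guarantees exactly the share $\min\{1,\sigma/(k-1)\}$ of it (Theorem 1). Thus VCG with a random matching control is worst-case optimal among all truthful, individually rational mechanisms. The worst case is a thin market with many slots, in which commuters prefer their fallback to driving alone.
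- **An optimal policy for normal demand.** Consider one carpool with independent normal values of common variance and dispersed schedules. VCG with a toll is asymptotically optimal at every subsidy level, among mechanisms that never serve a group of negative total value (Theorem 2).
- **The cost of daily budget balance.** If a single carpool may never lose money and one member has a positive schedule cost, it forms with vanishing probability at almost all of her preferred times as the number of slots grows (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 develops the rent inequality, which Sections 5 and 6 apply. Section 7 gives numerical illustrations and Section 8 concludes. The lemmas are proved in the appendices.

## 2. Related Studies

### 2.1. Deficits in Ridesharing Auctions

Kamar and Horvitz (2009) balance the budget of a VCG-based system by giving up exact truthfulness. Zhao et al. (2014) use fixed payments and reserve prices, and Li, Nie, and Liu (2020) reward only displaced participants. Iwase, Stein, and Gerding (2021) give a truthful and budget-balanced mechanism that runs in polynomial time. In thick markets for identical goods or a few kinds of goods, the deficit can be removed at little cost (McAfee 1992; Segal-Halevi, Hassidim, and Aumann 2018). These studies design particular policies. We bound what any policy can do when partners are scarce.

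### 2.2. Efficiency and Subsidy in Bilateral Trade

Myerson and Satterthwaite (1983) show that efficient trade requires a subsidy. Williams (1999) and Le, Hämäläinen, and Barilla (2026) study the deficit of fully efficient mechanisms. If the budget must balance at every profile, dominant strategies lead to posted prices (Hagerty and Rogerson 1987), which guarantee no constant share of the gains (Blumrosen and Dobzinski 2021). Babaioff, Nisan, and Shaulker (2026) show that a gap persists when the operator may keep a surplus.

Budget balance in expectation permits much more. Deng et al. (2022) obtain a constant share, and Liu et al. (2026) establish the tight constant $1/2$. The two papers closest to ours extend this line. Bei et al. (2026) find the exact Bayesian guarantee at each subsidy level in one-dimensional matching markets. They also obtain $1/4$ in dominant strategies for one unit-demand buyer with independent item values who faces one-dimensional sellers. Bergemann et al. (2026) obtain $1/2$ with Bayesian incentives when both sides are multidimensional.

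The idea that rich preferences force a VCG-like form goes back to Roberts (1979). Gibbard (1977) gives a related restriction on random rules without money. Neither result applies here. Roberts's theorem concerns deterministic mechanisms and unrestricted valuations, whereas we allow lotteries and a schedule has only two parameters. Our proofs use the payment identity of Myerson (1981), the familiar equal-revenue distribution, and the standard device of averaging a mechanism over symmetries.

In summary, the trade-off between subsidy and welfare is known for one-dimensional types. We determine it for dominant strategies when the time of the trade is also private.

## 3. Permit Allocation and Sharing Model

### 3.1. Preliminaries

Finitely many commuters wish to pass a bottleneck in one of the slots $\mathcal M=\{1,\dots,M\}$. Each slot admits at most $C\ge1$ cars. A car carries a driver and at most $k-1$ riders, where $k\ge2$. A-PASS is the case $k=2$.

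**Definition 1 (Request and Valuation).** Commuter $i$ submits a request $(\lambda_i,p_i,\mu_i,b_i,t_i)$. Her value for traveling in slot $m$ is

$$
\begin{cases}
\lambda_i-b_i|t_i-m| & \text{as a solo driver},\\
\lambda_i-p_i-b_i|t_i-m| & \text{as a ridesharing driver},\\
\mu_i-b_i|t_i-m| & \text{as a rider}.
\end{cases}\tag{1}
$$

A rejected commuter takes a fallback of value zero.

**Assumption 1.** *Commuters maximize expected value less expected payment. Requests satisfy $p_i,\mu_i,b_i\ge0$ and $t_i\in\mathcal M$. The parameter $\lambda_i$ may have either sign; it is negative for a commuter who prefers her fallback to driving alone.*

A mechanism maps each profile $\theta$ of requests to a lottery over feasible assignments and to payments. Let $u_i(\theta)$ be commuter $i$'s expected utility under truthful reporting. We call it her *rent*.

**Definition 2 (Admissible Mechanism).** A mechanism is *admissible* if, at every profile, all rents are nonnegative and no commuter can raise her expected utility by changing her own request.

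These expectations are over the mechanism's lottery only. Deterministic truthful and individually rational policies, and lotteries over them, are special cases.

### 3.2. Welfare and Deficit

An *instance* specifies the commuters, $M$, $C$, and independent, finitely supported distributions of requests. The mechanism may depend on the distributions, and it need be admissible only on the product of their supports.

Let $V$ be its expected welfare, that is, the expected sum of values. Let $R$ be the expected sum of rents, and $V^*$ the expected first-best welfare. Then

$$\text{expected deficit}=R-V.\tag{2}$$

**Definition 3 (Welfare Guarantee).** For $\sigma\ge0$, let $\Gamma_k(\sigma)$ be the infimum, over instances with $V^*>0$, of the supremum of $V/V^*$ over admissible mechanisms with $R-V\le\sigma V^*$.

The allowance $\sigma V^*$ represents outside money, such as permit revenue collected from other travelers.

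## 4. Single-Carpool Problem

### 4.1. Regular Mechanisms

In the *single-carpool problem*, $k$ commuters either travel together in one slot or all take their fallback. Commuter $i$ has type $\theta_i=(a_i,b_i,t_i)$ and values a ride in slot $m$ at $v_i(m)=a_i-b_i|t_i-m|$. She is *flexible* if $b_i=0$, in which case we let her report $t_i=1$. Write $S=\sum_i a_i$.

Let $x_m(\theta)$ be the probability of a ride in slot $m$, and let $q=\sum_mx_m$. Truthfulness says that

$$u_i(\theta_i',\theta_{-i})\ge u_i(\theta)+\sum_mx_m(\theta)\big(v_i'(m)-v_i(m)\big).\tag{3}$$

Hence $q$ is nondecreasing in every $a_i$, and $u_i$ is convex in $a_i$ with subgradient $q$. Also, $u_i$ does not decrease when $v_i$ increases pointwise.

**Definition 4 (Regular and Prudent Mechanisms).** For $H>0$, put $A=kH$ and $L=A+H$. A mechanism is *$H$-regular* if it is admissible on all types with $a_i\le H$, and $u_i=0$ whenever $a_i\le-A$. A mechanism defined for all real values is *prudent* if $q=0$ whenever $S<0$.

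A prudent admissible mechanism can be made $H$-regular by lowering rents. Indeed, if $a_i\le-A$ and the other values are at most $H$, there is no ride. By (3), all such types of $i$ receive the same rent, and no type receives less. We subtract this amount.

For an $H$-regular mechanism, $q=0$ if some $a_i<-A$, and

$$u_i(\theta)=\int_{-\infty}^{a_i}q\big((z,a_{-i}),b,t\big)\,dz\le L.\tag{4}$$

Our main tool is the potential

$$\Psi(\theta)=\int_{z\le a}q(z,b,t)\,dz=\int_{z_{-i}\le a_{-i}}u_i\big((a_i,z_{-i}),b,t\big)\,dz_{-i}.\tag{5}$$

The second expression is valid for every $i$. Therefore $\Psi$ is nonincreasing in *every* $b_i$, although an individual rent need not be monotone in a partner's schedule cost.

**Definition 5 (Dispersed Schedules).** Fix a nonempty set of *scheduled* commuters, and let the others be flexible. Put $J=\lfloor\log_2M\rfloor$. The scheduled commuters have $b_i=2^{-j}$ and $t_i=\tau$, where $(j,\tau)$ is uniform on $\{1,\dots,J\}\times\mathcal M$ and independent of the values.

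Thus the preferred time is uniform, and the tolerance $1/b_i$ is spread evenly over orders of magnitude. Write $q^M(a)$ and $u_i^M(a)$ for the averages of $q$ and $u_i$ over these schedules.

Now take $H$-regular mechanisms along any sequence $M\to\infty$, and set

$$q^*=\lim q^M,\qquad U_i=\lim u_i^M.$$

Limits in this section are taken along a fixed nonprincipal ultrafilter, so every bounded sequence has one. They commute with integration of uniformly bounded, coordinatewise monotone functions over a box, because the Riemann sums of such functions converge uniformly.

### 4.2. Agreement and Disagreement on Time

A *stylized profile* gives each commuter a value $a_i\le H$, and either makes her flexible or gives her $b_i>0$ and $t_i\in\{0,1\}$. Her valuation is $v_i(y)=a_i-b_i|t_i-y|$ for $y\in\mathbb R$. Let

$$\Omega_M=\{(j,\tau):1\le j\le J,\ 1\le\tau\le M-2^j\}.$$

Each $(j,\tau)\in\Omega_M$ turns a stylized profile into an actual one, with types $(a_i,2^{-j}b_i,\tau+2^jt_i)$ for the commuters who are not flexible. Slot $m$ corresponds to $y_m=(m-\tau)/2^j$. When $b_l>0$, let $D_l=\sum_mx_m|y_m-t_l|$ be commuter $l$'s expected displacement. Comparing her with the flexible type of the same value in (3) gives $b_lD_l\le L$.

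Let $\bar q,\bar u_i,\bar D_l,\bar\Psi$ be the limits of the averages over $\Omega_M$. They have three properties.

- **(P1)** $\bar q$ is nondecreasing in $a$, and (4) and (5) hold with bars.
- **(P2)** Suppose $b_l>0$ at $\theta$, and $v_i'(y)\ge v_i(y)-\kappa|y-t_l|-\kappa_0$ for all $y$, where $\kappa\in\mathbb R$ and $\kappa_0\ge0$. Then $\bar u_i(\theta_i',\theta_{-i})\ge\bar u_i(\theta)-\kappa\bar D_l(\theta)-\kappa_0$.
- **(P3)** If $b_i,b_l>0$, then $0\le b_l\bar D_l\le L$ and $\bar D_i+\bar D_l\ge|t_i-t_l|\,\bar q$.

Here $l=i$ is allowed. Property (P2) follows from (3), and the last part of (P3) is the triangle inequality.

Call a stylized profile *agreeing* if at least one commuter is not flexible and all such commuters have the same preferred time. At these profiles, it does not matter who holds the schedule or how strongly.

**Lemma 1.** *For any fixed agreeing schedules, $\bar q=q^*$ and $\bar u_i=U_i$ for almost every $a$.*

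**Proof.** See Appendix A. □

Next, label any two commuters 1 and 2. Give them $t_1=0$, $t_2=1$ and $b_1,b_2>0$, and let the others be flexible. Denote the resulting functions of $a$ by $\bar q[b_1,b_2]$ and $\bar u_i[b_1,b_2]$. Write $\langle\varphi,g\rangle=\int\varphi g$, and let $e_i$ be the $i$th unit vector.

**Lemma 2.** *Let $\varphi\ge0$ be smooth with compact support in $(-\infty,H)^k$.*

*(i) We have $\langle\varphi,U_1(\cdot-b_2e_2)\rangle\le\langle\varphi,\bar u_1[b_1,b_2]\rangle\le\langle\varphi,U_1\rangle$, and likewise with commuters 1 and 2 exchanged.*

*(ii) We have $|\langle\varphi,\bar q[b_1,b_2]-q^*\rangle|\le C_\varphi b_2$, where $C_\varphi$ does not depend on $b_1$ or $b_2$.*

**Proof.** See Appendix B. □

Part (i) has a simple meaning. As $b_1$ rises from zero to infinity, the ride moves to commuter 1's preferred time, and her partner's value effectively drops by $b_2$. Her whole reward for being flexible is thus limited by how much her rent depends on her partner's value.

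### 4.3. The Rent Inequality

**Proposition 1.** *For any sequence of $H$-regular mechanisms with $M\to\infty$ and any $i\ne l$,*

$$\partial_iU_i=q^*,\qquad \partial_lU_i+\partial_iU_l\ge2q^*\tag{6}$$

*in the sense of distributions on $(-\infty,H)^k$, where $\partial_i=\partial/\partial a_i$.*

**Proof.** The identity is (4). For the inequality, label the two commuters 1 and 2, fix $\gamma>1$, and put

$$\Delta_1=\bar u_1[b_1/\gamma,b_2]-\bar u_1[b_1,b_2],\qquad \Delta_2=\bar u_2[b_1,b_2/\gamma]-\bar u_2[b_1,b_2].$$

By (P2), $\Delta_i\ge(1-1/\gamma)b_i\bar D_i$. Together with (P3), this gives the pointwise bound

$$\frac{\Delta_1}{b_2}+\frac{\Delta_2}{b_1}\ge\Big(1-\frac1\gamma\Big)\min\Big\{\frac{b_1}{b_2},\frac{b_2}{b_1}\Big\}\,\bar q[b_1,b_2].$$

Integrate against a function $\varphi$ as in Lemma 2. Then sum over $b_1=\gamma^{-n}$ and $b_2=\gamma^{-n'}$ with $N<n,n'\le2N$, and divide by $N$.

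For fixed $b_2$, the terms $\Delta_1$ telescope. By Lemma 2(i),

$$\sum_{n}\frac{\langle\varphi,\Delta_1\rangle}{b_2}\le\frac{\langle\varphi,U_1-U_1(\cdot-b_2e_2)\rangle}{b_2}=\langle\varphi,\partial_2U_1\rangle+O(b_2).$$

The terms $\Delta_2$ are treated in the same way. As $N\to\infty$, the left side is therefore at most $\langle\varphi,\partial_2U_1+\partial_1U_2\rangle+o(1)$.

On the right side, $N^{-1}\sum_{n,n'}\gamma^{-|n-n'|}\to(\gamma+1)/(\gamma-1)$. By Lemma 2(ii), that side tends to $(1+1/\gamma)\langle\varphi,q^*\rangle$. Letting $\gamma\downarrow1$ proves (6). □

VCG has $U_i=\max\{S,0\}$ and satisfies (6) with equality. A posted price violates it wherever the ride takes place, because a commuter then gains nothing from a rise in her partner's value.

We use two integrated forms of (6). Let $\mathbf 1=(1,\dots,1)$.

**Lemma 3.** *In the setting of Proposition 1, every $a\in(-\infty,H]^k$ satisfies*

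$$\sum_iU_i(a)\ge k^2\int_0^\infty q^*(a-s\mathbf 1)\,ds.\tag{7}$$

*For almost every such $a$ with $a_i>a_l$, the vector $a'$ obtained by exchanging $a_i$ and $a_l$ satisfies*

$$U_l(a)+U_i(a')\ge U_i(a)+U_l(a').\tag{8}$$

**Proof.** See Appendix C. □

Inequality (8) says that, on average over the exchange, the partner with the lower value collects at least as much rent as the partner with the higher value.

## 5. Optimal Pricing Under a Subsidy

We return to the full model of Section 3. The VCG policy selects an optimal assignment and leaves each commuter her marginal contribution as rent.¹ By a *random matching control* we mean the following policy. With probability $\pi$, run VCG with no cap on sharing. Otherwise, run VCG with sharing prohibited.

**Proposition 2.** *In every instance, the random matching control with $\pi=\min\{1,\sigma/(k-1)\}$ is admissible, has $V\ge\pi V^*$, and has an expected deficit of at most $\sigma V^*$.*

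**Proof.** Both branches are VCG mechanisms with nonnegative rents, and the choice between them ignores the requests. In an optimal assignment, each car has nonnegative value. Deleting a commuter's car leaves a feasible assignment without her, so her rent is at most the value of that car. Total rent is thus at most $k$ times the welfare in the first branch, and at most the welfare in the second. Apply (2). □

Two lemmas show that this guarantee cannot be improved. The first treats regular mechanisms for a single carpool. The second removes regularity and restores the choice of roles.

**Lemma 4.** *For each $H\ge3$, there are a number $M$ and a finitely supported product distribution $G$ of single-carpool types, with values at most $H$, such that the first-best welfare satisfies $V_G^*\ge\ln H$ and every $H$-regular mechanism has $kV-R\le k^4$.*

**Proof.** See Appendix D. □

**Lemma 5.** *Let $G$ be a finitely supported product distribution of single-carpool types, with values at most $H$ and $V_G^*>0$. Suppose every $H$-regular mechanism has $kV-R\le K$ under $G$, where $K\ge0$. Then some instance of the full model with $k$ commuters has $V^*>0$, and in it every admissible mechanism satisfies*

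$$kV-R\le\frac{2(K+1)}{V_G^*}\,V^*.$$

**Proof.** See Appendix E. □

**Theorem 1.** *Under Assumption 1, for every $k\ge2$ and $\varepsilon>0$, there is an instance with $k$ commuters and $V^*>0$ in which every admissible mechanism satisfies*

$$\text{expected deficit}\ge(k-1)V-\varepsilon V^*.\tag{9}$$

*Consequently, for every $\sigma\ge0$,*

$$\Gamma_k(\sigma)=\min\Big\{1,\frac{\sigma}{k-1}\Big\}.$$

**Proof.** Choose $H\ge3$ with $\ln H\ge2(k^4+1)/\varepsilon$. Lemmas 4 and 5 give an instance in which $kV-R\le\varepsilon V^*$, which is (9) by (2). A deficit of at most $\sigma V^*$ then implies $V/V^*\le(\sigma+\varepsilon)/(k-1)$. Let $\varepsilon\to0$ and use Proposition 2. □

Three remarks follow. First, one instance serves for all subsidy levels, and the optimal policy needs no knowledge of the distributions.

Second, the result is specific to dominant strategies. For $k=2$, the useful assignments in our instance form a market with one buyer, one seller, and one possible trade per slot. For such markets with independent, finitely supported types, Bergemann et al. (2026, Theorem 1.1) attain $V^*/2$ with Bayesian incentives, interim individual rationality, and exact budget balance.

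Third, the instance is extreme. Its commuters seldom travel on the same day, their values are heavy tailed, and the schedule conflicts that drive the bound are rare. The next section treats ordinary value distributions.

## 6. Deficit Control for a Single Carpool

### 6.1. Normally Distributed Values

For $h\ge0$, *VCG with toll $h$* computes $Z=\max_m\sum_iv_i(m)$. If $Z\ge h$, it schedules the ride in a maximizing slot and leaves every commuter the rent $Z-h$. Otherwise, there is no ride and no payment. This mechanism is admissible and prudent. Under dispersed schedules $Z=S$, so its expected deficit is

$$\delta(h)=\mathbb E\big[\big(k(S-h)-S\big);\,S\ge h\big].$$

**Theorem 2.** *In the single-carpool problem with dispersed schedules, let $a_1,\dots,a_k$ be independent normal variables with arbitrary means and a common positive variance. Fix a subsidy $B\ge0$, and let $h$ be the smallest nonnegative toll with $\delta(h)\le B$. As $M\to\infty$, the supremum of welfare over prudent admissible mechanisms with expected deficit at most $B$ converges to $\mathbb E[S;\,S\ge h]$. VCG with toll $h$ attains this value for every $M$.*

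**Proof.** Let $F$ and $f$ be the distribution function and density of $S$. The ratio $\eta=(1-F)/f$ is positive and decreasing. Integration by parts gives

$$\delta(h)=\mathbb E[k\eta(S)-S;\,S\ge h].$$

So $\delta$ is continuous and eventually negative, and $h$ exists. If $h=0$, the mechanism is first best. Otherwise $\delta(h)=B\ge0$, which forces $h<k\eta(h)$. Put $\beta=h/(k\eta(h))\in(0,1)$.

Take any sequence of mechanisms as in the statement, with welfare $V_M$ and rent $R_M$. We may lower the rents to those in (4). Inequality (7) holds for every $H$ and along every subsequence. Hence, at each $a$,

$$\liminf_{M\to\infty}\Big[\sum_iu_i^M(a)-k^2\int_0^\infty q^M(a-s\mathbf 1)\,ds\Big]\ge0.$$

By prudence, the bracket is at least $-k\max\{S,0\}$, so Fatou's lemma applies.

Because the variances are equal, $d=a-(S/k)\mathbf 1$ is independent of $S$. Therefore

$$R_M\ge k\,\mathbb E\int_{-\infty}^Sq^M\Big(d+\frac zk\mathbf 1\Big)dz-o(1)=k\,\mathbb E\big[q^M(a)\eta(S)\big]-o(1).$$

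Also $V_M\le\mathbb E[Sq^M(a)]$. The function $S-\beta k\eta(S)$ is increasing and vanishes at $h$. Using $R_M\le V_M+B$, we obtain

$$(1-\beta)V_M-\beta B\le V_M-\beta R_M\le\mathbb E[S-\beta k\eta(S);\,S\ge h]+o(1).$$

The last expectation equals $(1-\beta)\,\mathbb E[S;\,S\ge h]-\beta B$, which proves the upper bound. □

With one slot, the optimal rule compares nonlinear virtual values, as in Myerson and Satterthwaite (1983). Theorem 2 shows that private schedules remove the advantage of this refinement.

### 6.2. Budget Balance on Every Day

The next result needs no distributional assumption.

**Theorem 3.** *For each $M$, take an admissible single-carpool mechanism, defined for all real values, whose expected payments have a nonnegative sum at every profile. Then, for every $H>0$ and $b_0>0$,*

$$\frac1M\sum_{\tau=1}^M\sup\big\{q(\theta):\ t_1=\tau,\ b_1\ge b_0,\ a_i\le H\text{ for all }i\big\}\longrightarrow0.$$

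**Proof.** The budget condition gives $0\le\sum_iu_i\le Sq$, so the mechanisms are prudent. Use dispersed schedules with only commuter 1 scheduled.

Fix a line parallel to $\mathbf 1$ and parametrize it by $S$. For a limit $q^*$ along any subsequence, put $Q(S)=\int_0^Sq^*$. Inequality (7), which holds for every bound on the values, gives $Sq^*(S)\ge kQ(S)$ for $S>0$. Hence $Q(S)/S^k$ is nondecreasing. It is also at most $S^{1-k}$, which tends to zero. So $Q=0$, and $q^*=0$ by monotonicity. It follows that $q^M(a)\to0$ for every $a$.

Now let $\theta$ be a profile in the supremum. Since $q$ is monotone, $q(\theta)$ is at most the potential (5) with all values raised to $H+1$. The potential can only increase if we then make commuters $2,\dots,k$ flexible and lower $b_1$ to any $2^{-j}\le b_0$. Averaging over $\tau$ and these $j$ bounds the expression in the theorem by

$$(1+o(1))\int_{a\le(H+1)\mathbf 1}q^M(a)\,da.$$

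By prudence, the integrand is supported on a fixed bounded set. Bounded convergence completes the proof. □

## 7. Numerical Illustrations

Table 1 compares Theorem 1 with the guarantee reported by Bei et al. (2026), who assume one-dimensional types and Bayesian incentives.

**Table 1.** Guaranteed Share of First-Best Welfare

| Subsidy $\sigma$ | 0% | 1% | 10% | 100% |
|---|---|---|---|---|
| One-dimensional types, pairs | 50% | 56.6% | 73.5% | 100% |
| Private schedules, $k=2$ | 0% | 1% | 10% | 100% |
| Private schedules, $k=4$ | 0% | 0.3% | 3.3% | 33.3% |

Table 2 evaluates Theorem 2 with no subsidy and a standard normal total value $S$. The toll solves $(k-1)f(h)=kh(1-F(h))$, and the share of first-best welfare is $e^{-h^2/2}$.

**Table 2.** Asymptotically Optimal Prudent Policy Without a Subsidy

| Occupancy $k$ | 2 | 3 | 4 |
|---|---|---|---|
| Toll $h$ | 0.61 | 1.04 | 1.37 |
| Share of first best | 83% | 58% | 39% |

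## 8. Conclusions

We have determined what outside revenue can guarantee in a truthful ridesharing system with private schedules. The main findings are these.

- In the worst case, a dollar of welfare costs $k-1$ dollars of subsidy. VCG with a random matching control pays no more than this.
- For a single carpool with normal values of common variance and dispersed schedules, a toll on VCG is asymptotically the best prudent policy.
- A single carpool that must pay for itself every day can serve almost none of the possible preferred times.

Several questions remain open. Our arguments give no rate in $M$, so they do not say how large the effect is with, say, 20 slots. The instance in Theorem 1 has $\lambda_i<0$, and we have not determined the guarantee when all $\lambda_i$ must be nonnegative. It would also be useful to know how quickly the required subsidy falls as each commuter gains more potential partners.

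## Appendix A. Proof of Lemma 1

Fix the nonempty set $P$ of commuters who are not flexible, and let $b$ be the vector of their schedule costs. Consider the agreeing schedules $(b,t)=(b,0)$, $(b,1)$, and $(b/2,0)$. Their ride probabilities are averages of one bounded function of $(j,\tau)$, taken over the images of $\Omega_M$ under the respective injective maps

$$(j,\tau)\mapsto(j,\tau),\qquad(j,\tau)\mapsto(j,\tau+2^j),\qquad(j,\tau)\mapsto(j+1,\tau).$$

Since $\sum_{j\le J}2^j\le2M$, each image differs from $\{1,\dots,J\}\times\mathcal M$ in $O(M)$ points. As $J\to\infty$, the three schedules have the same $\bar q$, and hence the same $\bar\Psi$. The same count shows that $\bar q=q^*$ when $P$ is the scheduled set and all entries of $b$ equal one.

Any other positive vector $b'$ on $P$ satisfies $2^{-n}b\le b'\le2^nb$ for some $n$. Because $\bar\Psi$ is nonincreasing in each schedule cost, it is the same at $b'$ as at $b$. Thus $\bar\Psi$ depends on the agreeing schedules only through $P$. The same is true, almost everywhere, of its derivatives $\bar q$ and $\bar u_i$.

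For $i\in P$, halving $b_i$ raises $\bar u_i$ by at least $b_i\bar D_i/2$, by (P2). Therefore $\bar D_i=0$ almost everywhere.

Now take $l\notin P$, and give her the common preferred time and $b_l=1$. Her rent does not rise. By (P2), it falls by at most $\bar D_i$. So $\bar u_l$, and with it $\bar q$, is unchanged almost everywhere. Every nonempty $P$ can be enlarged in this way to the set of all commuters. Hence all agreeing schedules have $\bar q=q^*$ almost everywhere, and (4) gives the claim for the rents. □

## Appendix B. Proof of Lemma 2

Let $\psi(a)=\int_{z\le a}q^*(z)\,dz$. By Lemma 1, this is the potential of every agreeing profile.

(i) Making commuter 1 flexible does not lower her rent, and it produces an agreeing profile. This proves the upper bound.

For the lower bound, note that

$$|v_2(y)-(a_2-b_2)|\le b_2|y-t_1|.$$

Replace commuter 2 by a flexible commuter of value $a_2-b_2$. The new profile is agreeing. By (P2) in both directions with $l=1$, and by (P3), her rent changes by at most $b_2L/b_1$. Integrating as in (5) yields

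$$\big|\bar\Psi[b_1,b_2](a)-\psi(a-b_2e_2)\big|\le L^kb_2/b_1.$$

Apply $\partial_2\cdots\partial_k$. As $b_1\to\infty$, we find that $\bar u_1[b_1,b_2]\to U_1(\cdot-b_2e_2)$ as distributions. Since $\bar u_1$ is nonincreasing in $b_1$ and $\varphi\ge0$, the lower bound holds for every $b_1$. The argument for commuter 2 is symmetric.

(ii) Moving $t_2$ from 1 to 0 produces an agreeing profile and changes $v_2$ by at most $b_2$ everywhere. By (P2) and (5), $|\bar\Psi[b_1,b_2]-\psi|\le L^{k-1}b_2$. Integration by parts gives the claim, with $C_\varphi=L^{k-1}\int|\partial_1\cdots\partial_k\varphi|$. □

## Appendix C. Proof of Lemma 3

Let $\rho$ be a smooth probability density with compact support in $(0,r)^k$, and put $g^r(a)=\int g(a-z)\rho(z)\,dz$. The smooth functions $U_i^r$ and $(q^*)^r$ satisfy (6) pointwise. Any nondecreasing $g$ satisfies $g(a-r\mathbf 1)\le g^r(a)\le g(a)$.

Summing (6) gives $\sum_{i,l}\partial_lU_i^r\ge k^2(q^*)^r$. Integrate along the direction $\mathbf 1$ and use $U_i^r\ge0$ to get

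$$\sum_iU_i(a)\ge\sum_iU_i^r(a)\ge k^2\int_r^\infty q^*(a-s\mathbf 1)\,ds.$$

Letting $r\to0$ proves (7).

Next, (6) gives $(\partial_l-\partial_i)(U_i^r-U_l^r)\ge0$. Integrating along the segment from $a$ to $a'$ gives (8) for the smoothed functions. Coordinatewise monotone functions are continuous almost everywhere, so (8) follows as $r\to0$. □

## Appendix D. Proof of Lemma 4

Use dispersed schedules with only commuter 1 scheduled, so that types are independent.

*Continuous values.* Let $a_i=1/\xi_i$, where the $\xi_i$ are independent and uniform on $(1/H,1)$. Then $\Pr(a_i\ge z)\le1/z$ for all $z>0$, and $\mathbb Ea_i\ge\ln H$. The second-largest value has mean at most $1+\binom k2\int_1^\infty z^{-2}dz\le k^2/2$.

Let $(q^*,U)$ be any limit of $H$-regular mechanisms, and let $E_i$ be the event that $a_i$ is the largest value. Exchanging $a_i$ and $a_l$ preserves the distribution and maps $E_i$ to $E_l$. By (8),

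$$\mathbb E[U_l;E_i]+\mathbb E[U_i;E_l]\ge\mathbb E[U_i;E_i]+\mathbb E[U_l;E_l].$$

Summing over pairs and adding $\sum_i\mathbb E[U_i;E_i]$ to both sides gives

$$\mathbb E\sum_iU_i\ge k\sum_i\mathbb E[U_i;E_i].\tag{10}$$

Define $P_i=a_iq^*(a)-\int_0^{a_i}q^*(z,a_{-i})\,dz$. Then $P_i\ge0$ and $U_i\ge a_iq^*-P_i$. For fixed $a_{-i}$, the monotone function $q^*$ is a mixture of threshold rules. A threshold $z>0$ contributes at most $z\Pr(a_i\ge z)\le1$ to $\mathbb EP_i$, and a threshold $z\le0$ contributes nothing. So $\mathbb EP_i\le1$, and

$$\sum_i\mathbb E[U_i;E_i]\ge\mathbb E\big[q^*\max_ia_i\big]-k\ge\mathbb E[Sq^*]-\frac{(k-1)k^2}2-k\ge\mathbb E[Sq^*]-\frac{k^3}2.$$

With (10), this gives

$$\mathbb E\Big[kSq^*-\sum_iU_i\Big]\le k^4/2.\tag{11}$$

*Finite support.* Now let each $\xi_i$ be uniform on the midpoints of $n$ equal subintervals of $(1/H,1)$, where $n\ge k(k^2H+kL)$. Making this change in one coordinate alters the mean of a monotone function by at most its range divided by $n$.

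On $[1,H]^k$, the functions $kSq^*$ and $\sum_iU_i$ are monotone, with ranges at most $k^2H$ and $kL$. So the left side of (11) becomes at most $k^4/2+1$, which is less than $k^4$. A ride at $t_1$ has no schedule cost, so the first-best welfare is $\mathbb ES\ge k(\ln H-H/n)\ge\ln H$.

*Finite horizon.* Suppose that, for infinitely many $M$, some $H$-regular mechanism had $kV-R>k^4$ under this distribution. Since $V\le\mathbb E[Sq^M]$, their limit would satisfy $\mathbb E[kSq^*-\sum_iU_i]\ge k^4$. This contradicts the preceding step, so every sufficiently large $M$ has the required property. □

## Appendix E. Proof of Lemma 5

*The instances.* Let $\Theta=(-\infty,H]\times[0,\infty)\times\mathcal M$. Call $\zeta=(-A,0,1)$ the *absent* type. Let $T\subset\Theta$ be a finite set that contains $\zeta$ and the supports of the marginals $G_i$, with $n=|T|\ge2k$.

Independently of the others, commuter $i$ is absent with probability $1-c$. She draws her type from $G_i$ with probability $c(1-1/n)$, and uniformly from $T$ with probability $c/n$. A type $(a_i,b_i,t_i)$ stands for the request with the same $b_i$ and $t_i$, and with

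$$(\lambda_1,p_1,\mu_1)=(a_1-(k-1)\Lambda,\,0,\,0),\qquad(\lambda_i,p_i,\mu_i)=(-k\Lambda,\,0,\,\Lambda+a_i)\quad(i\ge2).$$

The constants $c\le1/2$ and $\Lambda$ are chosen below and depend only on $T$. We always take $\Lambda$ larger than $kH$ and than every $|v_i(m)|$ arising from $T$. In particular, Assumption 1 holds.

If commuter 1 drives everyone in slot $m$, the welfare is $\sum_iv_i(m)$. Let $x_m(\theta)$ be the probability of this assignment. Call every other nonempty assignment *irregular*, and let $\omega(\theta)$ be their total probability. Every car in an irregular assignment has value at most $-(\Lambda-kH)$.

If anyone is absent, no assignment has positive welfare. Hence

$$\tfrac12c^kV_G^*\le c^k(1-1/n)^kV_G^*\le V^*\le c^kkH.$$

It thus suffices to find a set $T$ for which every admissible mechanism has $kV-R\le(K+1)c^k$. Suppose instead that, for every $T$, some admissible mechanism has

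$$kV-R>(K+1)c^k.\tag{12}$$

*Approximate regularity.* We have $V\le V^*-(\Lambda-kH)\,\mathbb E\omega$. Since $kV-R>0$,

$$k(\Lambda-kH)\,\mathbb E\omega+R\le k^2Hc^k.$$

Each profile in $T^k$ has probability at least $c^kn^{-2k}$. If $\theta_i=\zeta$, it has probability at least $c^{k-1}n^{-2k}/2$. Since rents are nonnegative,

$$\omega(\theta)\le\frac{kHn^{2k}}{\Lambda-kH},\qquad u_i(\zeta,\theta_{-i})\le2k^2Hn^{2k}c.$$

Choose $c$ so that the second bound is at most $1/n$. The values that two types of one commuter attach to any assignment differ by an amount that is bounded independently of $\Lambda$. We can therefore choose $\Lambda$ so large that truthfulness implies, on $T^k$,

$$u_i(\theta_i',\theta_{-i})\ge u_i(\theta)+\sum_mx_m(\theta)\big(v_i'(m)-v_i(m)\big)-\frac1n.\tag{13}$$

Taking $\theta_i'=\zeta$ shows that $0\le u_i\le L+2$.

*The limit.* Take limits of $x$ and $u$ along an ultrafilter on the sets $T$ that contains $\{T:T\supseteq T_0\}$ for every finite $T_0\subset\Theta$. The limits are defined on all of $\Theta^k$, and $n\to\infty$. By (13), they satisfy (3). They also satisfy $u_i\ge0$ and $u_i(\zeta,\cdot)=0$. Every valuation with $a_i\le-A$ lies below that of $\zeta$, so its rent is zero too. The limit is therefore $H$-regular.

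Finally, split $kV-R$ according to how the types were drawn. The event that someone is absent contributes at most zero. At every profile, the integrand is at most $k^2H$. Since irregular assignments have negative welfare, (12) gives

$$K+1<\Big(1-\frac1n\Big)^k\mathbb E_G\Big[k\sum_mx_m\sum_iv_i(m)-\sum_iu_i\Big]+\Big(1-\Big(1-\frac1n\Big)^k\Big)k^2H.$$

The expectation is a fixed finite sum, so it passes to the limit. The limiting $H$-regular mechanism has $kV-R\ge K+1$ under $G$, contrary to the hypothesis. □

## Endnote

¹ Marginal contributions here are computed from exact integer optima. We do not use the linear relaxation in Proposition 1 of Li, Nie, and Liu (2022), which can have a gap. With one slot, $C=2$, and three commuters with $\lambda_i=p_i=b_i=0$ and $\mu_i=1$, the integer optimum is $1$ and the relaxation attains $3/2$.

## References

Babaioff M, Nisan N, Shaulker A (2026) The power and limits of money burning in bilateral trade. Preprint, arXiv:2611.05505.

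Bei X, Li B, Wu W, Zhou S (2026) Second-best gains from trade in matching markets. Preprint, arXiv:2609.18724.

Bergemann D, Cai Y, Wang K, Wu J, Xu R (2026) Second-best trade is half efficient in multidimensional markets. Preprint, arXiv:2611.14489.

Blumrosen L, Dobzinski S (2021) (Almost) efficient mechanisms for bilateral trading. *Games Econom. Behav.* 130:369–383.

Deng Y, Mao J, Sivan B, Wang K (2022) Approximately efficient bilateral trade. *Proc. 54th ACM Sympos. Theory Comput.*

Gibbard A (1977) Manipulation of schemes that mix voting with chance. *Econometrica* 45(3):665–681.

Hagerty KM, Rogerson WP (1987) Robust trading mechanisms. *J. Econom. Theory* 42(1):94–107.

Iwase T, Stein S, Gerding EH (2021) A polynomial-time, truthful, individually rational and budget balanced ridesharing mechanism. Preprint, arXiv:2105.11292.

Kamar E, Horvitz E (2009) Collaboration and shared plans in the open world: Studies of ridesharing. *Proc. Internat. Joint Conf. Artificial Intelligence.*

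Le T, Hämäläinen S, Barilla C (2026) The fiscal limits of efficient trade. Preprint, arXiv:2610.34460.

Li R, Nie YM, Liu X (2020) Pricing carpool rides based on schedule displacement. *Transportation Sci.* 54(4):1134–1152.

Li R, Nie YM, Liu X (2022) Auction-based permit allocation and sharing system (A-PASS) for travel demand management. *Transportation Sci.*, doi:10.1287/trsc.2021.1093.

Liu, Qin, Ren, Wang (2026) Preprint on the second-best ratio of bilateral trade, as cited in Bei et al. (2026) and Bergemann et al. (2026).

McAfee RP (1992) A dominant strategy double auction. *J. Econom. Theory* 56(2):434–450.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Myerson RB, Satterthwaite MA (1983) Efficient mechanisms for bilateral trading. *J. Econom. Theory* 29(2):265–281.

Roberts K (1979) The characterization of implementable choice rules. Laffont JJ, ed. *Aggregation and Revelation of Preferences* (North-Holland, Amsterdam).

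Segal-Halevi E, Hassidim A, Aumann Y (2018) Double auctions in markets for multiple kinds of goods. *Proc. Internat. Joint Conf. Artificial Intelligence.*

Williams SR (1999) A characterization of efficient, Bayesian incentive compatible mechanisms. *Econom. Theory* 14(1):155–180.

Zhao D, Zhang D, Gerding EH, Sakurai Y, Yokoo M (2014) Incentives in ridesharing with deficit control. *Proc. Internat. Conf. Autonomous Agents Multi-Agent Systems*, 1021–1028.
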